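# A PATHWISE PROOF OF THE ZERO-VARIANCE AND DUALITY RESULTS FOR IMPORTANCE SAMPLING OF AMERICAN OPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bolia, Glasserman and Juneja (2004) showed that weighting transition densities by the value function of an American option gives a zero-variance price estimator and an exact dual bound. They also bounded the loss when the value function has uniform relative error at most $\epsilon<1$. We derive all of these results from one identity, obtained by multiplying the dynamic programming equation by the likelihood ratio. The setting is theirs: finitely many exercise dates, a Markov state with transition densities, nonnegative payoffs, and positive, finite continuation values. The proof needs no description of optimal stopping times, and zero variance comes out as the case $\epsilon=0$. A separate short argument improves the variance bound for an optimal exercise rule from first to second order in $\epsilon$, with the best possible constant.

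## 1 INTRODUCTION

Simulation brackets the price of an American option between two estimates. An exercise rule gives the lower one, and a dual representation gives the upper one. The additive dual is due to Rogers (2002) and Haugh and Kogan (2004), and the multiplicative dual to Jamshidian (2003). Chen and Glasserman (2007) compare the two.

Bolia, Glasserman and Juneja (2004), hereafter BGJ, connect the multiplicative dual with zero-variance importance sampling of the kind studied by Kollman et al. (1999). Juneja and Kalra (2009) develop this connection further. The theory in BGJ consists of three statements:

1. Under the measure weighted by the value function, an optimal exercise rule gives an estimator with zero variance.
2. Under that measure, the dual estimator is constant and equals the price (their Proposition 1).
3. With an approximate value function, the dual estimator and the variance obey explicit bounds (their Proposition 2).

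BGJ treat these by three calculations with products of ratios. The first rests on a description of optimal stopping times: the value equals the continuation value before exercise and equals the payoff at exercise. For an arbitrary optimal rule, this description takes an optional sampling argument of its own. The second calculation gives only an upper bound on the dual estimator, and the first is needed for equality. The multiplicative Doob decomposition gives the same upper bound (see Example 2 of Schoenmakers, Huang and Zhang 2011), again leaving equality to a further argument.

In this paper we prove the second statement first, directly as an equality, with no stopping time and no averaging over paths. The third follows by comparing two densities, and the first is a special case of the third. The original argument is already short. The gain is that one line replaces the three product calculations, and the description of optimal stopping times is not needed at all.

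The ingredients have precedents. Our identity is the multiplicative counterpart of the pathwise recursion for the additive dual; see Glasserman (2004, Section 8.7), equation (11) of Schoenmakers, Huang and Zhang (2011), and Theorem 3.1 of Bender, Schweizer and Zhuo (2014). Bounding a second moment by the supremum times the mean is, in substance, the last step of BGJ. Deducing almost sure equality from a bound that matches the mean appears in Corollary 7 of Schoenmakers, Huang and Zhang (2011). Our contribution is the resulting short proof of the three statements together. We have not compared it with the full texts of Jamshidian (2003), Chen and Glasserman (2007) or Juneja and Kalra (2009), and we claim no priority for the recursion itself.

Section 2 contains the model and the whole proof. Section 3, which is not needed for that proof, finds the best constants. Section 4 concludes.

## 2 MATHEMATICAL FRAMEWORK

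Exercise is allowed at dates $0,1,\ldots,N$. Under the pricing measure $P$, the state $(X_n)$ is a Markov process on $\mathcal X$ with fixed initial state $x_0$ and transition densities $f_n(x,y)$. Exercise at date $n$ pays the discounted amount $g_n(X_n)\ge0$. Write $(P_nh)(x)=\int f_n(x,y)h(y)\,dy$, and define the value and continuation functions by

$$
J_N=g_N,\qquad Q_n=P_nJ_{n+1},\qquad J_n=\max(g_n,Q_n)\quad(n<N). \tag{1}
$$

As in BGJ, we assume $0<Q_n(x)<\infty$ for all $x$ and all $n<N$. Put $v=J_0(x_0)$.

Stopping times take values in $\{0,\ldots,N\}$. We call $\tau$ *optimal* if $E[g_\tau(X_\tau)]=v$. This agrees with the usual meaning because $v=\sup_\tau E[g_\tau(X_\tau)]$, a standard fact that we recover at the end of Section 2.3.

### 2.1 Sampling Measures and Likelihood Ratios

Let $0\le\epsilon<1$, and let the functions $\tilde J_n$ satisfy

$$
(1-\epsilon)J_n(x)\le\tilde J_n(x)\le(1+\epsilon)J_n(x)\qquad\text{for all } n \text{ and } x. \tag{2}
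$$

This is condition (6) of BGJ, written so that it makes sense where $J_N=0$. The measures $P^*$ and $\tilde P$ have transition densities

$$
f_n^*(x,y)=\frac{f_n(x,y)J_{n+1}(y)}{Q_n(x)},\qquad
\tilde f_n(x,y)=\frac{f_n(x,y)\tilde J_{n+1}(y)}{(P_n\tilde J_{n+1})(x)}. \tag{3}
$$

By (2), these two densities are positive at the same points. Call a path *admissible* if they are positive at each of its steps. Under either measure, almost every path is admissible. On such a path define

$$
L_n^*=\prod_{k<n}\frac{f_k}{f_k^*}(X_k,X_{k+1}),\qquad
\tilde L_n=\prod_{k<n}\frac{f_k}{\tilde f_k}(X_k,X_{k+1}),
$$

with $L_0^*=\tilde L_0=1$. We write $\tilde E$ and $\tilde V$ for mean and variance under $\tilde P$.

Importance sampling is unbiased: for every stopping time $\tau$,

$$
\tilde E[\tilde L_\tau g_\tau(X_\tau)]=E[g_\tau(X_\tau)]. \tag{4}
$$

Indeed, on $\{\tau=n\}$ the factor $\tilde L_n$ converts the density $\prod_{k<n}\tilde f_k$ into $\prod_{k<n}f_k$ wherever the former is positive. If only the latter is positive, then $J_k(X_k)=0$ for some $k\le n$. Since $J_k\ge Q_k>0$ for $k<N$, this forces $k=n=N$ and $g_N(X_N)=0$, so such paths contribute nothing. Summing over $n$ gives (4).

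### 2.2 The Dual Identity

**Proposition 1** *On every admissible path, and hence $P^*$-almost surely,*

$$
\max_{0\le n\le N}L_n^*g_n(X_n)=v. \tag{5}
$$

**Proof** By (3), $L_n^*Q_n(X_n)=L_{n+1}^*J_{n+1}(X_{n+1})$. Multiplying $J_n=\max(g_n,Q_n)$ by $L_n^*$ therefore gives

$$
L_n^*J_n(X_n)=\max\bigl(L_n^*g_n(X_n),\;L_{n+1}^*J_{n+1}(X_{n+1})\bigr). \tag{6}
$$

Start from $v=L_0^*J_0(x_0)$, apply (6) for $n=0,\ldots,N-1$, and use $J_N=g_N$. □

### 2.3 Approximation Error and Zero Variance

Set $\rho=(1+\epsilon)/(1-\epsilon)$.

**Proposition 2** *Assume (2). On every admissible path, and hence $\tilde P$-almost surely,*

$$
\max_{0\le n\le N}\tilde L_ng_n(X_n)\le\rho^Nv. \tag{7}
$$

*For every optimal $\tau$, the estimator $Y=\tilde L_\tau g_\tau(X_\tau)$ has mean $v$ under $\tilde P$, and*

$$
\tilde V(Y)\le(\rho^N-1)v^2. \tag{8}
$$

*In particular, $L_\tau^*g_\tau(X_\tau)=v$ almost surely under $P^*$.*

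**Proof** By (2), $\tilde J_{n+1}\ge(1-\epsilon)J_{n+1}$ and $P_n\tilde J_{n+1}\le(1+\epsilon)Q_n$. Thus $\tilde f_n\ge f_n^*/\rho$, so $\tilde L_n\le\rho^nL_n^*$, and (7) follows from (5).

Now $0\le Y\le\rho^Nv$ by (7), and $\tilde EY=v$ by (4). Hence $\tilde EY^2\le\rho^Nv^2$, which is (8). For the last assertion take $\tilde J=J$ and $\epsilon=0$. □

This proves all three statements of BGJ with their constants. For fixed $N$, the factor in (8) is $2N\epsilon+O(\epsilon^2)$.

**Remark** No theorem on optimal stopping was used above, and the standard one follows from the same identity. By (5), and (4) with $\tilde J=J$, every stopping time has $E[g_\tau(X_\tau)]\le v$. Let $\sigma$ be the first date at which $g_n(X_n)=J_n(X_n)$. Before $\sigma$ the maximum in (6) equals its second entry, so $L_\sigma^*g_\sigma(X_\sigma)=v$. By (4), $E[g_\sigma(X_\sigma)]=v$. Thus $v$ is the option price and an optimal rule exists.

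## 3 BEST POSSIBLE CONSTANTS

Identity (5) also gives a better variance bound. The one-step estimate below is the inequality of Kantorovich (1948), whose proof we include. Variance bounds that are quadratic in the approximation error are known for related samplers; see, e.g., Bal and Langmore (2011).

**Proposition 3** *Assume (2). For every optimal $\tau$,*

$$
\tilde V\bigl(\tilde L_\tau g_\tau(X_\tau)\bigr)\le\bigl((1-\epsilon^2)^{-N}-1\bigr)v^2. \tag{9}
$$

*For each $N\ge1$ and $0\le\epsilon<1$, neither (7) nor (9) holds for all models of Section 2 with a smaller constant.*

**Proof** Fix $n<N$ and $x$, and integrate only over the set where $f_n^*(x,y)>0$. On this set let $h=\tilde J_{n+1}/J_{n+1}$, and put $m=\int f_n^*(x,y)h(y)\,dy$. Then $\tilde f_n=f_n^*h/m$. The bound $(h-1)^2\le\epsilon^2$ rearranges to $(1-\epsilon^2)/h\le2-h$. Therefore

$$
(1-\epsilon^2)\int\Bigl(\frac{f_n^*}{\tilde f_n}\Bigr)^2\tilde f_n\,dy
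=m\int\frac{1-\epsilon^2}{h}\,f_n^*\,dy\le m(2-m)\le1.
$$

With $R_n=\tilde L_n/L_n^*$, this says that $(1-\epsilon^2)^nR_n^2$ is a $\tilde P$-supermartingale starting at 1. Stopping it at $\tau\le N$ gives $\tilde ER_\tau^2\le(1-\epsilon^2)^{-N}$. By (5), $0\le\tilde L_\tau g_\tau(X_\tau)\le vR_\tau$. The estimator has mean $v$, so (9) follows.

For sharpness, let $X_1,\ldots,X_N$ be independent and uniform on $(0,1)$ under $P$. Take $g_N=1$ and $g_n=0$ for $n<N$. Then $J_n=Q_n=1$ for $n<N$, and $\tau=N$ is optimal. Fix $p\in(0,1)$, and let each $\tilde J_n$ equal $1+\epsilon$ on $(0,p]$ and $1-\epsilon$ on $(p,1)$. The estimator is

$$
\tilde L_N=\prod_{k=1}^N\frac{m}{\tilde J_k(X_k)},\qquad m=1-\epsilon+2\epsilon p.
$$

For $p=1/2$ we have $m=1$, and

$$
\tilde E\tilde L_N^2=\Bigl(\frac1{2(1+\epsilon)}+\frac1{2(1-\epsilon)}\Bigr)^N=(1-\epsilon^2)^{-N},
$$

so (9) is an equality. For general $p$, with positive probability all of $X_1,\ldots,X_N$ exceed $p$, and then $\tilde L_N=(m/(1-\epsilon))^N$. This tends to $\rho^N$ as $p\uparrow1$, so the constant in (7) cannot be lowered. □

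## 4 CONCLUDING REMARKS

Weighting by the value function removes the conditional expectation from the dynamic programming equation and leaves the pathwise recursion (6). The dual identity is that recursion written out. The error bounds follow from $\tilde f_n\ge f_n^*/\rho$, and zero variance is their exact case.

For fixed $N$, the worst-case relative variance of an optimal rule is $N\epsilon^2+O(\epsilon^4)$. The error bounds require the uniform condition (2). We do not address whether a given regression scheme achieves it.
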